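# Assured Neural Network Weights for Control of Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferlez and Shoukry showed that the *architecture* of a Rectified Linear Unit (ReLU) Neural Network (NN) controller can be designed without knowing the plant. We ask whether the *weights* can be designed without knowing the plant as well, and we show that they can. Given only a specification and bounds on the plant's speed and Lipschitz constants, we construct one memoryless network that meets the specification, from every initial state, on every plant on which it can be met robustly. The inputs are bounded, and the plants may be non-affine and underactuated. Three conditions are used: the network reads a clock, the specification has convex successor sets, and the robustness margin $\delta$ is at least of order $\tau^2$, where $\tau$ is the sample period. None of the three can be dropped. For $r$ linear constraints and $m$ inputs, the number of neurons beyond those that encode the specification is polynomial in $r$ and $m$, logarithmic in $1/\delta$, and independent of the state dimension. For fixed $r$ it is optimal up to a constant factor.

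## I. Introduction

A NN controller for a safety-critical system is usually designed in two stages: an architecture is chosen, and then its weights are learned. Ferlez and Shoukry [1] gave a guarantee for the first stage. Suppose that an unknown Lipschitz plant can be made to satisfy a specification, with margin $\delta$, by an unknown Lipschitz controller. They construct an *assured architecture*, one for which some choice of weights satisfies the specification. The designer needs to know very little about the plant. The weights, however, depend on the plant, and they must still be found.

This suggests asking whether the two quantifiers can be exchanged. **Is there one choice of weights that works for all of these plants at once?** We call such weights *assured*.

The natural guess is that there is not. The plants share no structure: an input that helps one may harm another, and the useful inputs may form a small set in an unknown location. A feedforward network also has no memory in which to record what it has tried. Nevertheless, assured weights exist under the following conditions:

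*(i)* the network receives the time since the last sampling instant, in addition to the current state;

*(ii)* the successors that the specification allows for each state form a convex set; and

*(iii)* sampling is fast relative to the margin, in the sense that $\delta\gtrsim\tau^2$.

Our network does not approximate the unknown controller. It lays thin, slowly moving stripes across the state space and applies a different input on each. A stripe whose input suits the plant can be crossed in only one direction, so it acts as a barrier. The network never needs to find out which stripes these are. The main difficulty is that several constraints must share one input, and we resolve it with a memoryless arbiter.

Our contributions are as follows.

*I.* An explicit network with assured weights, of size logarithmic in $1/\delta$ (Theorem 1), which extends to all convex specifications (Corollary 1).

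*II.* Converse results. Each of *(i)–(iii)* is needed (Propositions 1–3). The size of the network is optimal for a fixed number of constraints, and the sensor precision it requires is close to that required by any controller (Theorem 2).

*III.* Extensions in which no Lipschitz controller is assumed to exist (Theorem 3), and in which a chosen model is imposed on the plant instead of being identified from it (Theorem 4).

### A. Related Work

Our problem comes from [1] and its preliminary version [2]. These works, and later size bounds such as [3], approximate a plant-dependent controller, so their weights depend on the plant. Approximation also has an inherent cost: uniform accuracy $\mu$ for Lipschitz functions of $n$ variables requires on the order of $\mu^{-n/2}$ weights [4].

Controllers that serve a whole class of plants are the subject of universal adaptive control [5], [6]. These controllers have an internal state. So does the myopic controller of Ornik, Israel and Topcu [7], which probes an unknown control-affine plant and stores the results.

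The closest memoryless designs are of two kinds. Funnel control [8], [9] is model-free and allows unknown control directions, but it rests on a high-gain property of the plant. A related design handles several constraints for control-affine plants [10]. Extremum-seeking stabilizers [11], [12] decrease one Lyapunov function. They assume affine or odd dependence on the input, and their input amplitude grows with the dither frequency. We know of no earlier memoryless controller that enforces several constraints, within a prescribed input set, assuming only that doing so is robustly feasible.

Several of our ingredients are borrowed. Searching along a dense curve of candidates is Mårtensson's idea [6]. Comparing an output with a ramp, and switching on a periodic function, come from the sliding-mode methods of Korovin and Utkin [13], Drakunov and Özgüner [14], and Drakunov [15]. For a single constraint, our controller is essentially a static combination of these ideas. The nesting of widely separated scales is modeled on iterated laminates [16].

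## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the max-norm, $B(x;\rho)$ and $\overline B(x;\rho)$ for its open and closed balls, and $\|\cdot\|_1$ for the dual norm. The convex hull is denoted by $\operatorname{hull}$, and $e_j$ is the $j$th coordinate vector. The letter $C$ denotes absolute constants.

### B. Dynamical Model

Fix $n,m\ge1$, constants $K_x,K_u\ge0$, a sample period $0<\tau\le1$, the input set $U=[0,1]^m$, and a compact set $X\subseteq[-1,1]^n$.

**Definition 1 (Plant).** A *plant* is a system $\dot x=f(x,u)$, where $f:\mathbb R^n\times U\to\mathbb R^n$ satisfies $\|f\|\le1$ and
$$\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|.$$

Any other known speed bound reduces to this one by rescaling time.

**Definition 2 (Clocked Controller).** A *clocked controller* is a Lipschitz map $\Phi:[0,\tau]\times\mathbb R^n\to U$, applied as $u(t)=\Phi(t\bmod\tau,\,x(t))$. It is a *state feedback* if it ignores its first argument. The closed-loop trajectory from $x$ is denoted by $\zeta_{x\Phi}$.

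The clock restarts at every sample, so $x\mapsto\zeta_{x\Phi}(\tau)$ defines a time-invariant transition system, as it does in [1].

**Definition 3 (Specification).** A *specification* assigns a set $\operatorname{Post}(x)\subseteq\mathbb R^n$ of allowed successors to each $x\in X$. A controller $\Phi$ *meets it with margin* $\delta\ge0$ on a given plant if
$$\overline B(\zeta_{x\Phi}(\tau);\delta)\subseteq\operatorname{Post}(x)\qquad\text{for all }x\in X.\tag{1}$$
When no margin is mentioned, it is zero.

If $\operatorname{Post}$ is the successor map of a transition system $S_{\rm spec}$ on $X$, then (1) says that every transition of the $\delta$-perturbed sampled system is a transition of $S_{\rm spec}$. This is abstract disturbance simulation in the form given in [1, Remark 1].

### C. ReLU Neural Networks

We measure a feedforward network by its number of ReLU neurons. Affine operations are free, and connections may skip layers. We use five building blocks, in which $Q\ge2$ is a power of two.

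*Triangle wave.* Let $\Lambda(s)=2\operatorname{dist}(s,\mathbb Z)$. We have $\Lambda(2s)=1-|2\Lambda(s)-1|$, and $\Lambda(s/16)=|s|/8$ on $[-8,8]$. So if $p\le1/2$ is a power of two, then $\Lambda(s/p)$ is computed exactly on $[-8,8]$ by $C\log(1/p)$ neurons [17].

*Scan.* For $d\ge1$, let
$$\Gamma(s)=\big(\Lambda(s),\Lambda(Qs),\dots,\Lambda(Q^{d-1}s)\big)\in[0,1]^d.$$
This curve has period one. For each $\theta^*\in[0,1]^d$,
$$\Gamma\text{ maps some closed interval of length }Q^{-d}\text{ into }\overline B(\theta^*;2/Q).\tag{2}$$
To see this, choose digits $k_j\in\{0,\dots,Q-1\}$ with $\theta^*_j/2\in[k_j/Q,(k_j+1)/Q]$, and take the interval that starts at $\sum_jk_jQ^{-j}$. On it, $Q^{j-1}s$ is within $1/Q$ of $\theta_j^*/2$ modulo one.

*Switch.* For $\alpha,\beta\in[0,1]^d$ and $w\in\mathbb R$, put $w_+=\max(w,0)$ and define coordinatewise
$$\operatorname{mux}(w;\alpha,\beta)=\beta+\max\big(-w_+,\min(w_+,\alpha-\beta)\big).$$
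This equals $\alpha$ if $w\ge1$, equals $\beta$ if $w\le0$, and always lies coordinatewise between the two.

*Selector.* Given a key $c$, thresholds $\lambda_2,\dots,\lambda_q$ and values $\theta^1,\dots,\theta^q\in[0,1]^d$, set $o_1=\theta^1$ and $o_k=\operatorname{mux}(Q(c-\lambda_k);\theta^k,o_{k-1})$. The selector returns $o_q$ and uses $Cqd$ neurons. It returns $\theta^k$ whenever
$$c\ge\lambda_k+1/Q\ \ (\text{or }k=1),\qquad\text{and}\qquad c\le\lambda_l\ \text{ for all }l>k.\tag{3}$$

*Product.* For $0<\eta\le1/2$, some network with $C\log(1/\eta)$ neurons multiplies two numbers in $[-2,2]$ with error at most $\eta$ [18, Proposition 3].

## III. Problem Formulation: NN Weights for Control

### A. Generic Weight Design Problem

Fix a specification and constants $\delta>0$ and $K_{\rm cont}\ge0$. Following the main hypothesis of [1], we call a plant *admissible* if some $K_{\rm cont}$-Lipschitz state feedback $\Psi$ meets the specification on it with margin $\delta$.

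**Problem 1 (Assured Weights).** Find one ReLU NN controller that meets the specification on every admissible plant.

### B. Three Obstructions

Problem 1 is not always solvable, and the following examples explain conditions *(i)–(iii)*. In each, $X=[-1,1]^n$ and $K_u\ge2$. Admissibility is witnessed by constant inputs, so $K_{\rm cont}$ is arbitrary.

**Proposition 1 (A Clock Is Needed).** *Let $\delta\le\tau/4$ and $\operatorname{Post}(x)=\{x':x'_1-x_1\ge\tau/4\}$. No state feedback solves Problem 1.*

*Proof.* Both plants $f_\pm=\pm(u_1-\frac12)e_1$ are admissible. Under a common state feedback, each is the time reversal of the other. If $f_+$ takes $0$ to $x'\in\operatorname{Post}(0)$, then $x'\in X$, and $f_-$ takes $x'$ to $0\notin\operatorname{Post}(x')$. ∎

**Proposition 2 (Convexity Is Needed).** *Let $\operatorname{Post}(x)=x+\tau V$. Suppose that $V$ contains the closed balls of radius $\delta/\tau$ about two points $v_0,v_1\in\overline B(0;1)$, but does not contain the segment between them. Then no clocked controller solves Problem 1.*

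*Proof.* For $s\in[-1,1]$, let
$$f_s(x,u)=v_0+\min\big(1,\max(0,u_1+s)\big)(v_1-v_0).$$
Each $f_s$ is admissible: use $u_1=0$ if $s\le0$, and $u_1=1$ otherwise. Under a fixed clocked controller, $\zeta_{0\Phi}(\tau)/\tau$ lies on the segment and depends continuously on $s$. It equals $v_0$ at $s=-1$ and $v_1$ at $s=1$. Hence it lies outside $V$ for some $s$. ∎

**Proposition 3 (Fast Sampling Is Needed).** *Let $n\ge2$, $K_x\tau\le1$ and $\delta<K_x\tau^2/8$. There is a specification with closed convex successor sets for which no clocked controller solves Problem 1.*

*Proof.* Let $\operatorname{Post}(0)=\overline B(\tau e_1;\delta)$, and let $\operatorname{Post}(x)=\mathbb R^n$ elsewhere. With $\rho(s)=\min(\tau/2,\max(0,s))$, consider the two plants
$$\dot x_1=1,\qquad \dot x_2=K_x\big[(2u_1-1)\rho(\tau/2-x_1)\pm\rho(x_1-\tau/2)\big],$$
whose other coordinates are constant. They are admissible, with $u_1=0$ and $u_1=1$ respectively. Starting from the origin, their closed-loop trajectories agree until time $\tau/2$, after which the input has no effect. Their endpoints are therefore $K_x\tau^2/4>2\delta$ apart. ∎

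The last two proofs also apply to controllers with an internal state governed by a Lipschitz differential equation. Memory of this kind removes neither obstruction.

### C. Main Weight Design Problem

We therefore study Problem 1 for clocked controllers, convex specifications and fast sampling. To count neurons, we also need a finite description of the specification.

**Definition 4 (Polyhedral Specification).** A specification is *polyhedral*, with $r$ constraints, Lipschitz constant $K$ and size $S$, if
$$\operatorname{Post}(x)=\{x':a_i^{\mathsf T}(x'-x)\le\tau\, b_i(x),\ i=1,\dots,r\},$$
where $\|a_i\|_1=1$ and $b:\mathbb R^n\to[-2,2]^r$ is a $K$-Lipschitz ReLU NN with $S$ neurons.

For example, take $b_i(x)=\lambda(c_i-a_i^{\mathsf T}x)$, clipped to $[-2,2]$, with $0<\lambda\tau\le1$. This is the usual barrier condition for remaining in the polytope $\{x:a_i^{\mathsf T}x\le c_i\ \forall i\}$, and it has $S\le Cr$.

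## IV. ReLU Weights for Controlling Nonlinear Systems

Throughout, we put
$$\varepsilon=\frac{\delta}{10\tau},\qquad Q=\text{the least power of two with }Q\ge\frac{250\,r(1+K_u)}{\varepsilon}.\tag{4}$$

**Theorem 1 (Assured Weights).** *Consider a polyhedral specification with $r$ constraints, size $S$ and Lipschitz constant $K\ge K_x+K_uK_{\rm cont}$. Suppose that $10K\tau^2\le\delta\le\tau$. Then there is an explicit clocked ReLU controller with at most*
$$S+Cr\big((m+r)\log Q+\log(1/\delta)\big)\tag{5}$$
*neurons that meets the specification with margin $\delta/10$ on every admissible plant. This remains true if the state is measured with a continuous error of norm at most*
$$\delta\,Q^{-(m+r+3)}/640.\tag{6}$$

Without a size bound, no regularity of the specification is needed.

**Corollary 1.** *Suppose that every set $\operatorname{Post}(x)$ is closed and convex, and that $20(K_x+K_uK_{\rm cont})\tau^2\le\delta\le\tau$. Then a clocked ReLU controller solves Problem 1.*

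The corollary is proved in the Appendix. By Proposition 3, its lower bound on $\delta$ is sharp up to a constant factor when $n\ge2$ and $K_uK_{\rm cont}\le CK_x$.

For comparison, the architecture of [1] has a size parameter of order $n!\,(\tau/\delta)^n$, up to factors depending on the Lipschitz constants and on $X$. In (5), the state dimension enters only through the specification.

### A. Proof Sketch of Theorem 1

Each constraint gives a signal $y_i$, computed from the clock and the current state, that must be kept from growing. During one sample period the state moves very little. Admissibility therefore provides a fixed, unknown ball of *good* inputs, under which no $y_i$ increases.

If $r=1$, we can apply $u=\Gamma((y_1-2\varepsilon t)/P)$ with a small period $P$. By (2), each period contains a stripe on which $u$ is good. The quantity $y_1-2\varepsilon t$ cannot climb through this stripe, so it rises by less than $2P$.

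If $r>1$, each constraint nominates an input in this way, and the nominees disagree. Taking turns does not suffice, because one signal can grow while another is being served. We proceed in two steps.

*Step 1: "One good nominee is enough."* We construct a memoryless arbiter that keeps all the signals from growing as long as some nominee is good, without knowing which one it is (Lemma 1).

*Step 2: "A growing signal nominates a good input."* A signal that rises by $2P$ must cross a stripe on which its own nominee is good. Step 1 makes this crossing impossible (Lemma 2).

### B. Proof of Theorem 1, Step 1: One Good Nominee Is Enough

In Steps 1 and 2, we have $\varepsilon\le1/10$ and $h>0$. The signals $y_1,\dots,y_r$ are arbitrary continuous functions on a compact time interval $I$ that satisfy
$$|y_j(t)-y_j(s)|\le4|t-s|+h.\tag{7}$$

**Definition 5 (Good Set).** A set $G$ is *good* for a signal $\theta$ on $I$ if, whenever $\theta$ stays in $G$ throughout $[s,t]\subseteq I$, we have $y_j(t)-y_j(s)\le h$ for all $j$.

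We repeatedly use an elementary *crossing fact*. Suppose that a continuous function rises by at least $2p$ over $[s,t]$, and that $0<\beta-\alpha\le p$. Then, on some subinterval, it passes from the bottom to the top of a translate $[\alpha,\beta]+kp$, $k\in\mathbb Z$, without leaving that translate. Indeed, some translate lies between the initial and final values. Take the first time the function reaches its top, and the last earlier time it is at its bottom.

Let $p_i=Q^ih$ and $P_i=Q^2p_i$. The *arbiter* sets $\iota_r=0$ and computes, for $i=r,\dots,1$,
$$w_i=2-\frac{\operatorname{dist}(y_i-2\varepsilon t,\;P_i\mathbb Z)}{p_i},\qquad 
\iota_{i-1}=\operatorname{mux}\Big(w_i;\ \Lambda\Big(\frac{y_i-\varepsilon t}{p_i}\Big),\ \iota_i\Big).\tag{8}$$
Its output is $\iota_0\in[0,1]$.

Thus level $i$ passes on the choice of the level above, except in narrow windows, where it substitutes its own stripe pattern. The windows move at speed $2\varepsilon$, while the stripes move at speed $\varepsilon$. This difference in speed prevents a level from overriding a good choice for long.

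**Lemma 1.** *Suppose that a closed interval $J\subseteq[0,1]$ of length $1/(2r)$ is good for $\iota_0$ on $I$. Then, for all $i$ and all $[s,t]\subseteq I$,*
$$y_i(t)-y_i(s)<2\varepsilon(t-s)+2P_i.\tag{9}$$

*Proof.* Let $D_i=60p_i/\varepsilon$. By (4), $D_{i-1}<p_i/(4r)$. We prove the following statement by induction on $i$.

> $(A_i)$ If $\iota_i\in J$ throughout $[s,t]\subseteq I$, then $y_j(t)-y_j(s)\le\frac{i\varepsilon}{r}(t-s)+D_i$ for all $j$.

Statement $(A_0)$ follows from the hypothesis. Let $1\le i\le r$, assume $(A_{i-1})$, and write $z=y_i-\varepsilon t$ and $\sigma=y_i-2\varepsilon t$. We establish (9) for this $i$, and then $(A_i)$.

*Stripes are barriers.* We claim that
$$\text{if at every time in }[s,t]\text{ either }\iota_i\in J\text{ or }w_i\ge1,\text{ then }z(t)-z(s)<2p_i.\tag{10}$$
Otherwise $z$ crosses a translate $p_i(J/2+k)$, which has length $p_i/(4r)$. During the crossing, $\Lambda(z/p_i)\in J$. Then $\iota_{i-1}\in J$ as well, since it either equals $\Lambda(z/p_i)$ or lies between two points of $J$. By $(A_{i-1})$, the rise of $z$ during the crossing is at most $D_{i-1}<p_i/(4r)$. This contradiction proves (10).

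*Windows are barriers.* If (9) fails, then $\sigma$ crosses a translate $[-p_i,p_i]+kP_i$. During this crossing $w_i\ge1$, and $z=\sigma+\varepsilon t$ rises by at least $2p_i$. This contradicts (10), so (9) holds.

*A good choice is rarely overridden.* Suppose that $\iota_i\in J$ throughout $[s,t]$. By (10),
$$\sigma(t')-\sigma(s')<2p_i-\varepsilon(t'-s')\qquad(s\le s'\le t'\le t).$$
Hence the first and last visits of $\sigma$ to any one window $[-2p_i,2p_i]+kP_i$ are at most $6p_i/\varepsilon$ apart in time. By (7), the range of $\sigma$ on $[s,t]$ has length at most $5(t-s)+h$. The number $N$ of windows visited therefore satisfies
$$N\le5(t-s)/P_i+2.$$

For each such window, mark the time interval from the first visit to the last. The marked set has at most $N$ components and total length at most $6Np_i/\varepsilon$. By (7), the total rise of $y_j$ over these components is at most $24Np_i/\varepsilon+Nh$.

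The unmarked set has at most $N+1$ components. On the closure of each we have $w_i\le0$, so $\iota_{i-1}=\iota_i\in J$ and $(A_{i-1})$ applies. Adding all contributions, and using $h,D_{i-1}\le p_i$, we obtain
$$\begin{aligned}
y_j(t)-y_j(s)&\le\frac{(i-1)\varepsilon}{r}(t-s)+\frac{25Np_i}{\varepsilon}+p_i\\
&\le\Big(\frac{(i-1)\varepsilon}{r}+\frac{125}{\varepsilon Q^2}\Big)(t-s)+\frac{51p_i}{\varepsilon}.
\end{aligned}$$
By (4), $125/(\varepsilon Q^2)\le\varepsilon/r$. This proves $(A_i)$. ∎

### C. Proof of Theorem 1, Step 2: A Growing Signal Nominates a Good Input

Fix a search dimension $d$, and let $P=Q^{d+r+3}h$. Constraint $k$ nominates
$$\theta^k=\Gamma\big((y_k-2\varepsilon t)/P\big)\in[0,1]^d.\tag{11}$$
Let $\theta$ be the output of the selector with key $\iota_0$, thresholds $\lambda_k=(k-1)/r$, and values $\theta^1,\dots,\theta^r$. Since $Q\ge2r$, (3) gives
$$\theta=\theta^k\quad\text{whenever}\quad\iota_0\in J_k:=\big[(k-\tfrac12)/r,\ k/r\big].\tag{12}$$

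**Lemma 2.** *Suppose that, for some $\theta^*\in[0,1]^d$, the ball $G=\overline B(\theta^*;2/Q)$ is good for $\theta$ on $I$. Then, for all $k$ and all $[s,t]\subseteq I$,*
$$y_k(t)-y_k(s)<2\varepsilon(t-s)+2P.$$

*Proof.* Suppose that this fails for some $k$. By (2) and the crossing fact, there is a subinterval $I'$ on which $\theta^k\in G$ and over which $y_k-2\varepsilon t$ rises by $PQ^{-d}=Q^{r+3}h$. By (12), the interval $J_k$ is good for $\iota_0$ on $I'$. Lemma 1, applied on $I'$, bounds the same rise by $2P_k\le2Q^{r+2}h$. Since $Q>2$, this is a contradiction. ∎

### D. Proof of Theorem 1

*The network.* Take $d=m$. Let $P$ be the power of two with $\varepsilon\tau/8<P\le\varepsilon\tau/4$, and let $h=PQ^{-(d+r+3)}$. Given the clock $t$ and the measured state $\hat x$, the network first computes
$$y_i=a_i^{\mathsf T}\hat x-t\cdot b_i(\hat x)+5\varepsilon t,\qquad i=1,\dots,r,$$
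with the product $t\cdot b_i(\hat x)$ evaluated to accuracy $h/16$. It then evaluates (8), (11) and the selector, and outputs $u=\theta$, clipped to $U$. No part of this construction refers to the plant.

Within one period of a trajectory starting in $X$, we have $\|\hat x\|\le3$, and so $|y_i|+2\varepsilon t\le8$. All the triangle waves are therefore exact, and the clipping has no effect. Each constraint requires one product and three triangle waves: two in (8), since $w_i=2-\frac{Q^2}{2}\Lambda((y_i-2\varepsilon t)/P_i)$, and one in (11), whose intermediate stages supply all coordinates of $\Gamma$. Each of these costs $C\log(1/h)$ neurons. The switches and the selector cost $Crd$. This gives (5).

*The signals.* Fix an admissible plant $f$, a state $x_0\in X$, and a continuous measurement error bounded by (6), which is at most $h/8$. Let $x(t)$, $0\le t\le\tau$, be the resulting trajectory, and define the exact signals
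$$g_i(t)=a_i^{\mathsf T}x(t)-t\,b_i(x(t))+5\varepsilon t.$$
Since $K\tau\le\varepsilon\le1/10$, each $g_i$ is $4$-Lipschitz, and $|y_i-g_i|\le h/4$. Thus (7) holds. Moreover, $\|x(t)-x_0\|\le\tau$, and $t\mapsto b_i(x(t))$ is $K$-Lipschitz. Hence, for almost every $t$,
$$\dot g_i(t)\le a_i^{\mathsf T}f(x_0,u(t))-b_i(x_0)+3K\tau+5\varepsilon\le a_i^{\mathsf T}f(x_0,u(t))-b_i(x_0)+8\varepsilon.\tag{13}$$

*A good ball exists.* Let $\Psi$ witness admissibility, and put $u^*=\Psi(x_0)$. Since $\|a_i\|_1=1$, condition (1) says that
$$a_i^{\mathsf T}(\zeta_{x_0\Psi}(\tau)-x_0)\le\tau b_i(x_0)-10\varepsilon\tau.$$
The field $f(\cdot,\Psi(\cdot))$ is $K$-Lipschitz and bounded by one, so
$$\|\zeta_{x_0\Psi}(\tau)-x_0-\tau f(x_0,u^*)\|\le K\tau^2/2\le\varepsilon\tau.\tag{14}$$
The velocity $\bar v=f(x_0,u^*)$ therefore satisfies
$$a_i^{\mathsf T}\bar v\le b_i(x_0)-9\varepsilon\qquad(i=1,\dots,r).\tag{15}$$
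Now $2K_u/Q\le\varepsilon$. By (13) and (15), every $g_i$ is nonincreasing while $u$ stays in $\overline B(u^*;2/Q)$. As $|y_i-g_i|\le h/4$, this ball is good for $\theta=u$ on $[0,\tau]$.

*Conclusion.* Lemma 2 gives
$$g_i(\tau)-g_i(0)\le2\varepsilon\tau+2P+h/2\le3\varepsilon\tau.$$
By the definition of $g_i$,
$$a_i^{\mathsf T}(x(\tau)-x_0)\le\tau b_i(x(\tau))-2\varepsilon\tau\le\tau b_i(x_0)-\varepsilon\tau.$$
This is (1) with margin $\varepsilon\tau=\delta/10$. ∎

### E. Optimality of Theorem 1

The network has a very high gain, and the tolerance (6) is exponentially small in $m$. The next result shows that such sensitivity is unavoidable, and that the size (5) cannot be improved for fixed $r$ and $K_u$. It uses the standard device of hiding a narrow minimum [19].

**Theorem 2.** *Let $X=[-1,1]^n$, $K_u\ge1$, $\delta\le\tau/100$, and $\operatorname{Post}(x)=\{x':x'_1-x_1\le\delta\}$.*

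*i) Every clocked ReLU controller that solves Problem 1 has at least*
$$m\log_2\frac{\tau}{10\delta}+\log_2\frac1{2\tau}$$
*neurons.*

*ii) No deterministic causal controller, even with unlimited memory, meets the specification on every admissible plant under all continuous measurement errors of norm at most $4\delta(10\delta/\tau)^m$.*

*Proof.* Put $\gamma=\delta/\tau$. The grid $(10\gamma\mathbb Z)^m\cap U$ has $N\ge(10\gamma)^{-m}\ge10$ points $\psi$, and the balls $B(\psi;4\gamma)$ are at mutual distance at least $2\gamma$. Each plant
$$f_\psi(x,u)=\min(\|u-\psi\|,4\gamma)\,e_1$$
is admissible, with the constant input $\psi$.

*i)* Consider the $L\ge1/(2\delta)$ initial states $2k\delta e_1$, where $0\le k\le1/(2\delta)$. Since $x_1$ is nondecreasing, a trajectory of $f_\psi$ that meets the specification stays in the segment $I_k=[2k\delta,(2k+1)\delta]\,e_1$. Its input is outside $B(\psi;4\gamma)$ for time at most $\delta/(4\gamma)=\tau/4$.

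By averaging, there is a time $t$ at which $\Phi(t,I_k)$ meets $B(\psi;4\gamma)$ for at least three quarters of the pairs $(k,\psi)$. A curve that meets $l$ of these balls has length at least $2\gamma(l-1)$. So the curve $s\mapsto\Phi(t,se_1)$, $0\le s\le2$, has length at least
$$2\gamma L(3N/4-1)\ge\gamma LN\ge N/(2\tau).$$
With $\nu$ neurons, this curve has at most $2^\nu$ affine pieces, because each neuron at most doubles their number. Each piece lies in $U$ and so has length at most one. Hence $2^\nu\ge N/(2\tau)$.

*ii)* Feed the controller the measurement $\hat x(t)=4\gamma te_1$, and let $u(\cdot)$ be the measurable input that it returns. This input spends time at most $\tau/N$ in some ball $B(\psi;4\gamma)$. Applied to $f_\psi$ from the origin, it produces a trajectory with $\|x(t)-\hat x(t)\|\le4\delta/N$. This is a closed-loop trajectory under an allowed measurement error, and $x_1(\tau)\ge4\delta(1-1/N)>\delta$. ∎

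**Remark 1.** The Two-Level Lattice architecture of [1] cannot attain logarithmic size. With $\ell$ local linear functions per output, it has at most $m\ell^2$ affine pieces along a line. The proof of *i)* then gives $m\ell^2\ge(\tau/10\delta)^m/(2\tau)$.

## V. Extension: Imposing a Model Instead of Identifying One

### A. Removing the Assumed Controller

The existence of a Lipschitz $\Psi$ can be weakened to open-loop feasibility, at the price of a larger search dimension. Up to the margin, our fixed network then succeeds whenever any controller does, including one that knows the plant and has unlimited memory.

**Theorem 3.** *Consider a polyhedral specification with Lipschitz constant $K\ge K_x$, and let $10K\tau^2\le\delta\le\tau$. There is a clocked ReLU controller $\Phi$ with the following property. For every plant and every $x_0\in X$, if some measurable input produces a trajectory $\xi$ from $x_0$ with $\overline B(\xi(\tau);\delta)\subseteq\operatorname{Post}(x_0)$, then*
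$$\overline B(\zeta_{x_0\Phi}(\tau);\delta/10)\subseteq\operatorname{Post}(x_0).$$
*The same conclusion holds whenever some $\bar v\in\operatorname{hull}f(x_0,U)$ satisfies (15). The size and error tolerance of $\Phi$ are given by (5) and (6), with $m$ replaced by $d=(r+1)m+r$.*

*Proof.* Given such an input $\tilde u$, let
$$\bar v=\frac1\tau\int_0^\tau f(x_0,\tilde u(t))\,dt\in\operatorname{hull}f(x_0,U).$$
Then $\|\xi(\tau)-x_0-\tau\bar v\|\le K_x\tau^2/2$, so (15) follows as before. It suffices to prove the conclusion from (15).

Let $q=r+1$. Use the network of Theorem 1 with search dimension $d$, and read its output as
$$\theta=(u^1,\dots,u^q,\lambda_2,\dots,\lambda_q)\in U^q\times[0,1]^{q-1}.$$
Obtain $u$ by pulse-width modulation: apply the selector with key $c(t)=\Lambda(16t/h)$, thresholds $\lambda_k$ and values $u^k$. This adds $C(d+\log(1/h))$ neurons.

By Carathéodory's theorem in $\mathbb R^r$, there are inputs $u^{*k}\in U$ and convex weights $\omega_k$, $1\le k\le q$, with
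$$a_i^{\mathsf T}\bar v=\sum_k\omega_k\,a_i^{\mathsf T}f(x_0,u^{*k})\qquad\text{for all }i.$$
Put $\lambda_k^*=\sum_{l<k}\omega_l$ for $1\le k\le q+1$, and let $\theta^*=(u^{*1},\dots,u^{*q},\lambda_2^*,\dots,\lambda_q^*)$.

Suppose that $\theta$ stays in $\overline B(\theta^*;2/Q)$ on some time interval. By (3), $u$ is within $2/Q$ of $u^{*k}$ whenever $c\in[\lambda_k^*+3/Q,\lambda_{k+1}^*-3/Q]$. Over any period of the key, $c$ is uniformly distributed on $[0,1]$, and these ranges omit a fraction at most $6q/Q$. The average of $a_i^{\mathsf T}f(x_0,u(t))$ over a period is therefore at most
$$a_i^{\mathsf T}\bar v+2K_u/Q+12q/Q\le a_i^{\mathsf T}\bar v+\varepsilon.$$
By (13) and (15), $g_i$ has no net rise over a full period. The leftover time is less than $h/16$, so it contributes at most $h/4$. Thus $y_i$ rises by at most $3h/4$, and $\overline B(\theta^*;2/Q)$ is good for $\theta$. The proof of Theorem 1 now concludes unchanged. ∎

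### B. ReLU Weights That Impose a Model

In [1, Section V], a ReLU vector field is fitted to the plant and then used as a surrogate for it. Theorem 3 lets us choose the ReLU vector field first and make the plant follow it, over any finite horizon.

**Theorem 4.** *Let $v:\mathbb R^n\to[-1,1]^n$ be a $K$-Lipschitz ReLU NN with $S$ neurons, where $K\ge\max(1,K_x)$, and let $0<\mu\le1/2$. There is a clocked ReLU controller with period $\tau=\mu/(10K)$ and at most*
$$S+Cn^2m\log\big(2nK(1+K_u)/\mu\big)$$
*neurons that has the following property. Let $f$ be any plant with*
$$\operatorname{dist}\big(v(x),\operatorname{hull}f(x,U)\big)\le\mu\qquad\text{on }[-1,1]^n.$$
*Let $T>0$ and $E=\mu(1+3Te^{KT})$. If $\dot\xi=v(\xi)$ and $\|\xi\|\le1-E$ on $[0,T]$, then the closed-loop trajectory from $\xi(0)$ stays within $E$ of $\xi$ on $[0,T]$.*

*Proof.* Apply Theorem 3 with $X=[-1,1]^n$, $\delta=\mu\tau$, and the $2n$ constraints $a=\pm e_j$, $b=\pm v_j+2\mu$. Here $\varepsilon=\mu/10$, so the hypothesis on $f$ gives (15) at every point of $X$. Writing $x_k=x(k\tau)$, we obtain
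$$\|x_{k+1}-x_k-\tau v(x_k)\|\le2\mu\tau\qquad\text{whenever }x_k\in X.$$
The samples of $\xi$ satisfy the same recursion with error at most $K\tau^2/2\le\mu\tau$. So $E_k=\|x_k-\xi(k\tau)\|$ obeys $E_{k+1}\le(1+K\tau)E_k+3\mu\tau$. By induction, $E_k\le3\mu k\tau e^{Kk\tau}$ and $x_k\in X$ for all $k\tau\le T$. Between samples, the error grows by at most $2\tau\le\mu$. ∎

For example, let $v$ be a saturated stable linear field. Then one network of size $O(n^2m\log(n/\mu))$, for fixed Lipschitz constants, approximately imposes these dynamics on every plant that has enough control authority to produce them.

## VI. Conclusion

We have shown that a specification, together with bounds on the speed and Lipschitz constants, can determine the weights of a ReLU controller as well as its architecture. The construction needs a clock, convex successor sets and fast sampling, and each requirement is forced by a counterexample.

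The network is small, but it switches rapidly and needs precise measurements. By Theorem 2, such precision is the cost of knowing nothing about how the input enters the plant. Two quantitative questions remain. One is the optimal dependence of the size on the number $r$ of constraints. The other is whether the precision exponent in Theorem 3, which is of order $rm$, can be reduced to the $m+O(r)$ of Theorem 1.

## Appendix

### A. Proof of Corollary 1

Let $K=K_x+K_uK_{\rm cont}$ and $\varepsilon=\delta/(10\tau)$. Let $\mathcal V$ be the set of all fields $f(\cdot,\Psi(\cdot))$, where $f$ is an admissible plant and $\Psi$ witnesses its admissibility. This set is determined by the specification and the constants. If it is empty, there is nothing to prove.

For $\|a\|_1=1$, define
$$\beta_a(x)=\sup_{v\in\mathcal V}a^{\mathsf T}v(x).$$
This function is bounded by one in absolute value. It is $K$-Lipschitz in $x$, and $1$-Lipschitz in $a$ with respect to $\|\cdot\|_1$.

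By (14), $\operatorname{Post}(x)$ contains $\overline B(x+\tau v(x);9\varepsilon\tau)$ for every $v\in\mathcal V$. It therefore contains the closed convex hull of these balls. In terms of support functions, for $x\in X$,
$$a^{\mathsf T}w\le\beta_a(x)+9\varepsilon\ \text{ for all }\|a\|_1=1\quad\Longrightarrow\quad x+\tau w\in\operatorname{Post}(x).\tag{16}$$

Choose an $\varepsilon$-net $a_1,\dots,a_r$ of the unit sphere of $\|\cdot\|_1$. Choose also a finite set $Z\subseteq X$ with $2K\operatorname{dist}(x,Z)\le\varepsilon$ on $X$, and set
$$b_i(x)=\min\Big(2,\ 6\varepsilon+\min_{z\in Z}\big(\beta_{a_i}(z)+K\|x-z\|\big)\Big).$$
This is a $K$-Lipschitz ReLU NN, and $\beta_{a_i}+6\varepsilon\le b_i\le\beta_{a_i}+7\varepsilon$ on $X$.

By (14), every admissible plant is also admissible for the polyhedral specification $(a_i,b_i)$, with margin $5\varepsilon\tau=\delta/2\ge10K\tau^2$. Let $\Phi$ be the controller that Theorem 1 gives for this specification and margin. On any admissible plant and for any $x\in X$, the vector $w=(\zeta_{x\Phi}(\tau)-x)/\tau$ satisfies $\|w\|\le1$ and
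$$a_i^{\mathsf T}w\le\beta_{a_i}(x)+7\varepsilon\qquad(i=1,\dots,r).$$
Passing from the net to an arbitrary unit vector $a$ changes each side by at most $\varepsilon$. Thus (16) applies, and $\zeta_{x\Phi}(\tau)\in\operatorname{Post}(x)$. ∎
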